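\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Sharp efficiency bounds for the direct kernel estimator of hazard ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direct hazard estimator of Moriyama and Maesono \cite{MM} smooths the data on the total time on test scale. At a single point, its asymptotic error can be any multiple of that of the naive estimator. We prove distribution-free bounds for the asymptotic mean integrated squared error ($AMISE$) and find the best constants. We assume uncensored data, a nonconstant $C^2$ hazard with zero slope at the origin, finite $AMISE$s, and bandwidths matched so that the variances agree. Under the loss weight $(1-F)^4$, the efficiency of the direct estimator relative to the naive one lies between $(5/8)^{1/4}\approx0.889$ and $(32/5)^{1/4}\approx1.591$. Relative to the smoothed Nelson--Aalen estimator it is at most $(49/40)^{1/4}\approx1.052$, and no other time scale $\int(1-F)^c$ can exceed this bound. Sharp bounds are obtained for all power weights, and the gain of the direct estimator is bounded except at exactly two powers. Outside the closed interval between these two, a first-derivative correction lowers its $AMISE$ for every positive hazard in the class.
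\end{abstract}

\section{Introduction}

Kernel estimation of the hazard ratio $H=f/(1-F)$ goes back to Watson and Leadbetter \cite{WL}. One can divide a density estimator by a survival function estimator, which gives the `naive' estimator, or one can smooth the Nelson--Aalen estimator (see also Ramlau-Hansen \cite{RH}). Moriyama and Maesono \cite{MM} have added a third, `direct' estimator, based on an idea of \'{C}wik and Mielniczuk \cite{CM}. They tabulate its asymptotic mean squared error ($AMSE$) at several quantiles of gamma, Weibull and beta distributions. It beats the naive estimator in some cases and loses in others.

The two older constructions have been compared by Uzuno\u{g}ullar{\i} and Wang \cite{UW} and by Patil, Wells and Marron \cite{PWM}. Hjort \cite{Hj} gives pointwise conditions under which local likelihood estimators beat the smoothed Nelson--Aalen estimator. We ask how much the direct estimator can gain or lose when the distribution is left free. The model for this question is the bound $0.864$ of Hodges and Lehmann \cite{HL} for the Wilcoxon test. The closest result in smoothing is due to Hall and Tao \cite{HT}: the integrated squared bias of the kernel density estimator is smaller than that of the local log-linear estimator, by a factor of up to $4$. We know of no such bound for the three hazard estimators.

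When their variances are matched, the biases of the naive, smoothed Nelson--Aalen and direct estimators are proportional to
$$H''-2HH',\qquad H'',\qquad H''+HH'.$$
At one point $H''$ and $HH'$ are unrelated, so there is no pointwise bound. As functions, however, they cannot be nearly parallel. If $H'(0+)=0$ and the integrals on the right are finite, we will show that
\begin{equation}\label{37}
\left|\int HH'H''\right|\le\frac37\left\{\int (HH')^2\right\}^{1/2}\left\{\int (H'')^2\right\}^{1/2},
\end{equation}
and that $3/7$ is best possible. Our main theorem is the sharp form of (\ref{37}) for every weight $(1-F)^a$, a weight which itself depends on $H$.

In Section 2 we place the estimators in one family and obtain their errors. The bounds and the extremal hazards are given in Section 3, and a correction of the direct estimator in Section 4. All proofs are in the Appendices. The bounds concern second order kernels and uncensored data. They do not restrict higher order methods such as that of Terrell and Scott \cite{TS}, which is also used in \cite{MM}.

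\section{A family of hazard estimators and asymptotic errors}

\subsection{Estimators}

Let $X_1,\dots,X_n$ be $i.i.d.$ positive random variables with density $f$ and distribution function $F$. We write
$$m=1-F,\qquad \Lambda=-\log m,\qquad \omega=\sup\{x:m(x)>0\},$$
and $m_n(x)=n^{-1}\#\{i:X_i\ge x\}$. The kernel $K$ is a symmetric Lipschitz probability density on ${\bf R}$ which vanishes outside $[-1,1]$. Put $W(u)=\int_{-\infty}^uK$ and $A_{i,j}=\int K^i(u)u^jdu$.

For real $c,\theta$ and $b>0$, define
$$\widehat H_c(x)=\frac1{nh}\sum_{i=1}^nK\left(\frac1h\int_x^{X_i}m_n(u)^c\,du\right)m_n(X_i)^{c-1},\qquad h=b\,m_n(x)^{c-\theta}.$$
The parameter $c$ selects the time scale $\int m^c$. The parameter $\theta$ selects the window, whose half-width on the original scale is about $b\,m(x)^{-\theta}$ for every $c$. The direct estimator of \cite{MM}, with a constant bandwidth, is the case $c=\theta=1$. The smoothed Nelson--Aalen estimator is $\widehat H_0$. The naive estimator with the same window is
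$$\widetilde H(x)=\frac{\widehat f(x)}{\max\{1-\widehat F(x),\,n^{-1}\}},\qquad h=b\,m_n(x)^{-\theta},$$
where $\widehat f(x)=(nh)^{-1}\sum K((x-X_i)/h)$ and $\widehat F(x)=n^{-1}\sum W((x-X_i)/h)$. The truncation keeps its moments finite. All estimators are set to $0$ when $m_n(x)=0$.

\subsection{Asymptotic errors and efficiency}

The leading terms below are known for the three named estimators (see \cite{MM,Hj}). We give a short proof which covers the whole family.

\begin{theorem}
Assume that $H$ is twice continuously differentiable on $(0,\omega)$, and let $b$ be a constant multiple of $n^{-1/5}$. Then, uniformly on compact subsets of $(0,\omega)$,
\begin{equation}\label{mse}
E(\widehat H_c-H)^2=\frac{b^4}4A_{1,2}^2\frac{(H''+cHH')^2}{m^{4\theta}}+\frac{A_{2,0}}{nb}Hm^{\theta-1}+o(n^{-4/5}).
\end{equation}
The same expansion holds for $\widetilde H$ with $c=-2$.
\end{theorem}

The variance depends on $\theta$ and not on $c$. Thus the smaller variance found in \cite{MM} comes from a wider window, and the effect of the time scale lies in the bias.

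We integrate the leading terms of (\ref{mse}) against $m^w$, where $w+\theta>1$, and obtain
$$AMISE=\frac{b^4}4A_{1,2}^2Q_c+\frac{A_{2,0}}{nb(w+\theta-1)},$$
where
$$Q_c=\int_0^\omega(H''+cHH')^2m^a\,dx,\qquad a=w-4\theta.$$
This amounts to letting $n\to\infty$ on a compact interval and then letting the interval increase to $(0,\omega)$. The minimum over $b$ is a constant, depending only on $K$, times $Q_c^{1/5}\{n(w+\theta-1)\}^{-4/5}$. Hence the efficiency of $\widehat H_c$ relative to $\widehat H_{c'}$, as a ratio of sample sizes giving equal $AMISE$, is
$$e(c,c')=(Q_{c'}/Q_c)^{1/4}.$$
In particular, $e(1,-2)$ is the efficiency of the direct estimator relative to the naive one.

\section{Efficiency bounds for kernel hazard estimators}

Let ${\cal F}_a$ be the class of distributions such that
\begin{itemize}
\item[(i)] $H$ is nonconstant and twice continuously differentiable on $(0,\omega)$,
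\item[(ii)] $H'(0+)=0$,
\item[(iii)] $\int_0^\omega\{(H'')^2+(HH')^2\}m^a\,dx<\infty$.
\end{itemize}
A constant hazard is excluded because all $Q_c$ then vanish. Condition (iii) says that $Q_c$ is finite for two distinct values of $c$; for $a<0$ it is a strong condition on the tail. Condition (ii) holds whenever $f$, extended by zero, is continuously differentiable across the origin. It cannot be dropped, since $H(x)=2\tanh x$ and $a=0$ give $Q_1=0<Q_{-2}<\infty$. On ${\cal F}_a$ every $Q_c$ is positive, because $H''=-cHH'$ and (ii) force $H'\equiv0$.

We use the notation
$$\langle g_1,g_2\rangle=\int_0^\omega g_1g_2\,m^a\,dx,\qquad P=H'',\quad R=HH',\quad S=(H')^2/H,$$
with $S=0$ where $H=0$. Put $q=\langle P,R\rangle/\|R\|^2$ and $s=\|P-qR\|^2/\|R\|^2$. Then
\begin{equation}\label{qs}
Q_c=\|R\|^2\{(q+c)^2+s\},
\end{equation}
so all the efficiencies are determined by the pair $(q,s)$.

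\begin{theorem}
Let $a\in{\bf R}$ and $\psi(q)=(q-\frac{2a}5)(q-\frac a2)$. Every $F\in{\cal F}_a$ satisfies
\begin{equation}\label{main}
s\ge\max\left\{\frac{40}9\psi(q),\,-\psi(q)\right\}.
\end{equation}
Conversely, if $\psi(q_0)\ge0$, there is a sequence in ${\cal F}_a$, with smooth monotone hazards, along which $(q,s)\to(q_0,\frac{40}9\psi(q_0))$. For $a\le0$ the sequence can instead be chosen with densities that are infinitely differentiable on the whole line.
\end{theorem}

For $a=0$, (\ref{main}) reads $q^2/(q^2+s)\le9/49$, which is (\ref{37}). The increasing extremal hazards are smoothed versions of the solutions of
$$H'=H^{2/3}+kH^2,\qquad k=(7q_0-2a)/4,$$
and the decreasing ones are obtained by reversing time. Theorem 2 settles every pairwise comparison in the family.

\begin{theorem}
Let $a\in{\bf R}$, $c\ne c'$ and $N_c(q)=(q+c)^2+\frac{40}9\psi(q)$. Then
$$\inf_{F\in{\cal F}_a}\frac{Q_c}{Q_{c'}}=\inf_{q:\,\psi(q)>0}\frac{N_c(q)}{N_{c'}(q)}.$$
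Consequently, $e(c,c')$ is bounded on ${\cal F}_a$ if and only if $c\notin\{-2a/5,-a/2\}$.
\end{theorem}

For the direct estimator the exceptional powers are $a=-5/2$ and $a=-2$. Table 1 gives the bounds for its comparison with the naive estimator. For the window of \cite{MM}, that is $\theta=1$, the loss weight is $m^{a+4}$.

\begin{table}[ht]
\centering
\caption{Sharp bounds over ${\cal F}_a$ for the direct and naive estimators (decimals are rounded)}
\begin{tabular}{|c|c|c|c|c|}
\hline
$a$ & $\inf Q_{-2}/Q_1$ & $\sup Q_{-2}/Q_1$ & $\inf e(1,-2)$ & $\sup e(1,-2)$\\
\hline
$-3$ & $148/175$ & $256$ & $0.959$ & $4$\\
$-2$ & $0.8056$ & $\infty$ & $0.947$ & $\infty$\\
$-1$ & $77/104$ & $28$ & $0.928$ & $2.300$\\
$0$ & $5/8$ & $32/5$ & $0.889$ & $1.591$\\
$1$ & $20/47$ & $43/16$ & $0.808$ & $1.280$\\
$2$ & $0.1908$ & $1.7038$ & $0.661$ & $1.142$\\
\hline
\end{tabular}
\end{table}

\begin{corollary}
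{\rm(a)} If $a=0$, then $e(c,0)\le(49/40)^{1/4}$ for all $c$ and all $F\in{\cal F}_0$. For each $c\ne0$ this bound is sharp, while $\inf_Fe(c,0)=0$.

{\rm(b)} If $a\le1$, $F\in{\cal F}_a$ and $H$ is nondecreasing, then $e(1,-2)>1$.

{\rm(c)} Let $w=2$, and give both the direct and the naive estimator a constant bandwidth ($\theta=1$ and $\theta=0$, respectively). Over all $F$ which satisfy {\rm(i)}, {\rm(ii)} and make both $AMISE$s finite, the supremum of the relative efficiency of the direct estimator lies in $[2,\,2.29]$.
\end{corollary}

By (a), when $a=0$, even a choice of $c$ made with knowledge of $F$ lowers the $AMISE$ of the smoothed Nelson--Aalen estimator by at most $1-(40/49)^{1/5}$, which is less than $4\%$. A fixed $c\ne0$ can lose without limit. Part (b) is a distribution-free counterpart of the favourable gamma examples in \cite{MM}. Part (c) compares the two estimators without matching their windows; there we have not determined the exact supremum.

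\section{Bias reduction by a first derivative}

Since the term $S$ does not occur in the bias of any $\widehat H_c$, it offers a further direction of improvement. Assume $a\notin[-5/2,-2]$, so that $\psi(-1)>0$, and put
$$\mu=\frac{14}3+2a,\qquad \ell=\frac{20}3+3a,\qquad \varepsilon=\left\{3+\frac{3\ell^2}{10\psi(-1)}\right\}^{-1},\qquad D=S+\mu R.$$
Let $\widehat D(x)$ be obtained from $D(x)$ by replacing $H(x)$ with $\widehat H_1(x)$ and $H'(x)$ with $\{\widehat H_1(x+b)-\widehat H_1(x)\}/b$. We truncate it to $[-\log n,\log n]$ and set it to $0$ if $\widehat H_1(x)=0$. The corrected estimator is
$$\widehat H^\dagger=\max\left\{0,\ \widehat H_1-\frac\varepsilon2A_{1,2}b^2m_n^{-2\theta}\widehat D\right\}.$$
It is non-negative and uses no estimate of $H''$.

\begin{theorem}
Let $a\notin[-5/2,-2]$, $F\in{\cal F}_a$ and $H>0$ on $(0,\omega)$, and let $b$ be as in Theorem 1. Then $\widehat H^\dagger$ satisfies {\rm(\ref{mse})} with $H''+cHH'$ replaced by $P+R-\varepsilon D$, and
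$$\|P+R-\varepsilon D\|^2\le Q_1-\frac{10}3\varepsilon\,\psi(-1)\|R\|^2<Q_1.$$
\end{theorem}

Thus $\widehat H^\dagger$ has the asymptotic variance of the direct estimator and a strictly smaller $AMISE$ for every such distribution.

\section{Appendices: Proofs}

\noindent\textbf{Proof of Theorem 1}\medskip

All estimates are uniform for $x$ in a compact set $I\subset(0,\omega)$. Put $\Delta_n=\sup|m_n-m|$. The inequality $\Pr(\Delta_n>t)\le2e^{-2nt^2}$ of Massart \cite{Ma} shows that $\Pr(\Delta_n>n^{-9/20})$ decays faster than any power of $n$. Each estimator is bounded by a power of $n$, so we may work on the event $\Delta_n\le n^{-9/20}$.

Let $M(y)=\int_0^ym^c$, $h_0=b\,m(x)^{c-\theta}$ and
$$J=\frac1{nh_0}\sum_{i=1}^nK\left(\frac{M(X_i)-M(x)}{h_0}\right)m(X_i)^{c-1}.$$
Near $I$ we have $m_n/m=1+O(\Delta_n)$. Both time scales are monotone, so only observations with $|X_i-x|\le Cb$ contribute to $\widehat H_c$ or $J$. Their number $\nu$ satisfies $E\nu^2=O(n^2b^2)$. For these observations the two arguments of $K$ differ by $O(\Delta_n)$. Since $K$ is Lipschitz,
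$$|\widehat H_c(x)-J|\le C\Delta_n\nu/(nb),$$
which is $o(n^{-2/5})$ in $L^2$.

Now $m^{c-1}f\,dy=H\,dM$ and $(H\circ M^{-1})''\circ M=m^{-2c}(H''+cHH')$. Hence
\begin{align*}
E[J]&=\int K(u)(H\circ M^{-1})(M(x)+h_0u)\,du\\
&=H+\tfrac12A_{1,2}b^2m^{-2\theta}(H''+cHH')+o(b^2).
\end{align*}
The same substitution gives $V[J]=\{A_{2,0}Hm^{c-1}+o(1)\}/(nh_0)$, and (\ref{mse}) follows.

For the naive estimator, $1-\widehat F=m+o(1)$ on the same event, and so
$$\widetilde H-H=(1+o(1))\{\widehat f-H(1-\widehat F)\}/m.$$
Replacing $h$ by $h_0=b\,m(x)^{-\theta}$ changes the expression in braces by at most $C\Delta_n\nu/(nb)$. It then becomes an average of $i.i.d.$ variables, with mean $\frac12A_{1,2}h_0^2(f''+Hf')+o(b^2)$ and variance $\{A_{2,0}f+o(1)\}/(nh_0)$. Differentiating $f=Hm$ twice gives $f''+Hf'=m(H''-2HH')$, which completes the proof.\bigskip

\noindent\textbf{Two identities}\medskip

Integrations by parts of the following kind are familiar from Bernis \cite{Be}. Combining them to form a square is the method of J\"ungel and Matthes \cite{JM}.

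\begin{lemma}
If $F\in{\cal F}_a$, then $\|S\|<\infty$ and
\begin{equation}\label{id}
\|S\|^2=3\langle P,S\rangle-a\langle R,S\rangle,\qquad
\langle R,S\rangle=a\|R\|^2-2\langle P,R\rangle.
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi_j=\chi(\Lambda/j)$. Since $\Lambda(\omega-)=\infty$, $\chi_j$ vanishes near $\omega$. Also $\chi_j'=H\xi_j$ with $\sup|\xi_j|=O(1/j)$.

Let $S_\delta=(H')^2/(H+\delta)$ for $\delta>0$. By (ii), the function $\chi_j^2m^a(H')^3/(H+\delta)$ vanishes at both ends of $(0,\omega)$. Integrating its derivative, we get
\begin{equation}\label{cut}
\|\chi_jS_\delta\|^2=\langle3\chi_jP-a\chi_jR+2\xi_jR,\ \chi_jS_\delta\rangle.
\end{equation}
The left side is finite, so $\|\chi_jS_\delta\|\le3\|P\|+\{|a|+O(1/j)\}\|R\|$. As $H\ge0$, $H'$ vanishes at the zeros of $H$, and thus $S_\delta\uparrow S$ as $\delta\downarrow0$. Fatou's lemma gives $\|S\|<\infty$. Dominated convergence in (\ref{cut}) then gives the first identity. For the second, integrate
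$$\{\chi_jm^aH(H')^2\}'=\chi_jm^a(RS+2PR-aR^2)+\xi_jm^aR^2$$
and let $j\to\infty$.\hfill$\square$\bigskip

\noindent\textbf{Proof of Theorem 2}\medskip

\textit{The first bound.} Expand the square below and use (\ref{id}). The terms $\|S\|^2$ and $\langle P,S\rangle$ combine to $-\frac49a\langle R,S\rangle$, and $\langle R,S\rangle=(a-2q)\|R\|^2$. For every real $k$ we obtain
\begin{align}
\frac{\|P-\frac23S-\frac43kR\|^2}{\|R\|^2}
&=s+q^2+\frac{8aq-4a^2+16k^2-8k(7q-2a)}9\nonumber\\
&=s-\frac{40}9\psi(q)+\frac{(4k+2a-7q)^2}9.\label{sos}
\end{align}
The choice $k=(7q-2a)/4$ gives $s\ge\frac{40}9\psi(q)$.\medskip

\textit{The second bound.} We may assume $a\ne0$. Put $G=aH/10$, so that $(m^a)'=-10Gm^a$ and
\begin{equation}\label{chord}
\int_0^\omega(G''-4GG')(G''-5GG')m^a\,dx=\frac{a^2}{100}\|R\|^2\{s+\psi(q)\}.
\end{equation}
We bound the integrand below by a derivative. Define $v$ and $r$ by
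$$
\begin{array}{c|c|c}
 & v(z) & r(z)\\ \hline
z\le0 & \frac12z^2 & -\frac12z^3\\[1mm]
0<z\le\frac{18}7 & \frac12z^2-\frac45z^3+\frac7{40}z^4 & \frac7{400}z^3(2-z)^2(50-7z)\\[1mm]
z>\frac{18}7 & -\frac25z^2 & \frac1{100}z^2(40z-81)
\end{array}
$$
Then $r\ge0$, $v$ is continuous and piecewise polynomial, and $|v(z)|\le Cz^2$. On each of the three ranges, expansion shows that, for all $u$,
\begin{equation}\label{cal}
(u-4z)(u-5z)-v'(z)(u-2z^2)-5(z-2)v(z)=\Bigl(u-\frac{9z+v'(z)}2\Bigr)^2+r(z).
\end{equation}

On the open set $\{H>0\}$ put $z=G'/G^2$, $u=G''/G^3$ and $\Psi=m^aG^5v(z)$; elsewhere put $\Psi=0$. On that open set $\Psi$ is locally Lipschitz and $z'=G(u-2z^2)$. By (\ref{cal}), almost everywhere on it,
$$\Psi'=m^aG^6\{5(z-2)v(z)+v'(z)(u-2z^2)\}\le(G''-4GG')(G''-5GG')m^a.$$
The corner of $v$ does no harm, because $z'$ and $(v\circ z)'$ both vanish almost everywhere on $\{z=18/7\}$.

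Since $|\Psi|\le Cm^aH(H')^2$, $\Psi$ tends to $0$ at the origin and at each zero of $H$. On $\{H=0\}$ the integrand of (\ref{chord}) is non-negative. Summing over the components of $\{H>0\}$, we see that its integral over $(0,x)$ is at least $\Psi(x)$. Finally,
$$\int_0^\omega m^aH(H')^2\,d\Lambda=\|R\|^2<\infty\qquad\text{and}\qquad\Lambda(\omega-)=\infty,$$
so $\Psi(x_j)\to0$ along some sequence $x_j\uparrow\omega$. Therefore $s+\psi(q)\ge0$.\medskip

\textit{Extremal sequences.} First let $q_0<\min(2a/5,a/2)$. Then $k=(7q_0-2a)/4$ satisfies $k<\min(a/5,3a/8)$. For $\tau>0$ put
$$g(\tau)=\Bigl(\frac{e^{4k\tau/3}-1}k\Bigr)^{3/4},\qquad \zeta(\tau)=\frac{\dot g}g=\frac k{1-e^{-4k\tau/3}},$$
taking limits if $k=0$; a dot denotes $d/d\tau$. The function $\zeta$ is positive and decreasing, and
\begin{equation}\label{ode}
\dot\zeta+\tfrac43\zeta(\zeta-k)=0.
\end{equation}
As $\tau\to\infty$, the quantity $e^{-a\tau}g^5\zeta^2$ is of order $e^{(5k-a)\tau}$, $\tau^{7/4}e^{-a\tau}$ or $e^{(8k/3-a)\tau}$, according as $k>0$, $k=0$ or $k<0$. By the restriction on $k$ it tends to $0$ in each case.

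For $j\ge2$ let $\zeta_j$ be $\zeta$ times a smooth cutoff with values in $[0,1]$, which equals $1$ on $[2/j,j]$ and $0$ outside $[1/j,j+1]$. We choose its derivative to be $O(j)$ on $[1/j,2/j]$ and $O(1)$ on $[j,j+1]$. Define
$$g_j(\tau)=g(1)\exp\int_1^\tau\zeta_j,\qquad x(\tau)=\int_0^\tau\frac1{g_j},\qquad H_j(x(\tau))=g_j(\tau).$$
The hazard $H_j$ is smooth, positive, nondecreasing, and constant near $0$ and near $\infty$. So its distribution is in ${\cal F}_a$. Its cumulative hazard at $x(\tau)$ is $\tau$, and
$$R=\zeta_jg_j^3,\qquad S=\zeta_j^2g_j^3,\qquad P=(\dot\zeta_j+2\zeta_j^2)g_j^3.$$
It follows that
$$\|P-\tfrac23S-\tfrac43kR\|^2=\int_0^\infty e^{-a\tau}g_j^5\{\dot\zeta_j+\tfrac43\zeta_j(\zeta_j-k)\}^2d\tau.$$
By (\ref{ode}), only the two cutoff intervals contribute. On $[1/j,2/j]$ we have $g_j\le g(2/j)=O(j^{-3/4})$ and the braces are $O(j^2)$, so the contribution is $O(j^{-3/4})$. On $[j,j+1]$ we have $g_j\le g$ and the braces are $O(\zeta)$, so this contribution also tends to $0$. Meanwhile $\|R\|^2\ge\int_1^2e^{-a\tau}g^5\zeta^2d\tau>0$. Hence (\ref{sos}) gives
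$$\left\{s-\tfrac{40}9\psi(q)\right\}+\tfrac{49}9(q-q_0)^2\to0.$$
Both terms are non-negative, so $(q,s)$ has the required limit.

Next, suppose that $H$ is positive and smooth, and that $H'$ has compact support in $(0,L)$. The reversed hazard $H(L-x)$, continued as a constant beyond $L$, has survival function $m(L)/m(L-x)$ on $[0,L]$. Thus reversal changes $(a,q,s)$ into $(-a,-q,s)$, and it leaves the value of $\psi$ unchanged. This covers $q_0>\max(2a/5,a/2)$. The zeros of $\psi$ follow by a diagonal argument.

Finally let $a\le0$, and let $H$ be one of the hazards just constructed. Shift it to start at $L$, and use $H(0)\phi(x/L)$ on $[0,L]$, where $\phi\ge0$ is smooth, $0$ near $0$ and $1$ near $1$. The new density is smooth on ${\bf R}$. With $m$ the new survival function, the old values of $\|P\|^2$, $\langle P,R\rangle$ and $\|R\|^2$ are multiplied by $m(L)^a$. The added piece contributes $O(m(L)^a/L)$ to each, because $m^a\le m(L)^a$ on $[0,L]$. Letting $L\to\infty$ recovers the old $(q,s)$.\bigskip

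\noindent\textbf{Proof of Theorem 3 and computation of Table 1}\medskip

Let $\kappa$ be the infimum on the right side. By (\ref{qs}) and the sequences of Theorem 2, $\inf Q_c/Q_{c'}\le\kappa$. Letting $q\to\infty$ shows that $\kappa\le1$, and by continuity $N_c-\kappa N_{c'}\ge0$ on $\{\psi\ge0\}$. For $F\in{\cal F}_a$,
$$\frac{Q_c-\kappa Q_{c'}}{\|R\|^2}=(q+c)^2-\kappa(q+c')^2+(1-\kappa)s.$$
If $\psi(q)\ge0$, this is at least $N_c(q)-\kappa N_{c'}(q)\ge0$ by (\ref{main}). If $\psi(q)<0$, it is at least
$$(q+c)^2-\kappa(q+c')^2-(1-\kappa)\psi(q).$$
This expression is affine in $q$ and non-negative at both zeros of $\psi$, so it is non-negative between them. The two infima are therefore equal.

The ratio $N_c/N_{c'}$ tends to $1$ at infinity, and $N_c$ and $N_{c'}$ have no common zero on $\{\psi\ge0\}$. Hence $\kappa=0$ exactly when $N_c$ vanishes somewhere on this set, that is, when $\psi(-c)=0$.

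For Table 1 we have $N_{-2}/N_1=1+3(1-2q)/N_1$. Its derivative can vanish only at
$$q=\tfrac12\pm\tfrac1{14}\sqrt{32a^2-72a+121}.$$
The extremes are found among those of these points with $\psi\ge0$ and the zeros of $\psi$. For $a=0$ the infimum and supremum occur at $9/7$ and $-2/7$. For $a=-3$ they occur at $16/7$ and $-6/5$. For $a=-2$ the infimum is at the larger stationary point and there is a pole at $q=-1$. In the other rows both extremes are at the stationary points.\bigskip

\noindent\textbf{Proof of Corollary 1}\medskip

(a) For $a=0$, (\ref{main}) gives $Q_c/Q_0\ge s/(q^2+s)\ge40/49$. For $c\ne0$, equality is approached with $q_0=-c$ in Theorem 2. With $q_0=0$ we get $Q_0/Q_c\to0$.

(b) By (\ref{qs}) and (\ref{id}),
$$Q_{-2}-Q_1=3(1-2q)\|R\|^2=3(1-a)\|R\|^2+3\int_0^\omega(H')^3m^a\,dx>0.$$

(c) Write $Q_c^{(a)}$ to show the power. The values of $w+\theta-1$ are $2$ and $1$, so the efficiency is $2\{Q_{-2}^{(2)}/Q_1^{(-2)}\}^{1/4}$. Since $Q_1^{(2)}\le Q_1^{(-2)}$, we have $F\in{\cal F}_2$. The last row of Table 1 then bounds the efficiency by $2(1.704)^{1/4}<2.29$.

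For the lower bound take $H(x)=1+\delta\phi(x/\delta)$, where $\phi\ge0$ is a nonzero smooth function with compact support in $(0,1)$. As $\delta\to0$, both $Q_{-2}^{(2)}$ and $Q_1^{(-2)}$ are asymptotic to $\delta^{-1}\int(\phi'')^2$. So the efficiency tends to $2$.\bigskip

\noindent\textbf{Proof of Theorem 4}\medskip

We again work on the event $\Delta_n\le n^{-9/20}$. By Theorem 1 and Chebyshev's inequality, the errors of $\widehat H_1$ at $x$ and $x+b$ are at most $n^{-3/10}$, except on an event of probability $O(n^{-1/5})$. Outside this event $\widehat D-D=O(n^{-1/10})$. Hence $E(\widehat D-D)^2=O(n^{-1/5}\log^2n)$, uniformly on compact sets. For large $n$, taking the positive part has an effect only on the exceptional event, and the effect is $O(b^2\log n)$ because $\widehat H_1\ge0$. Thus $\widehat H^\dagger$ differs from
$$J-\tfrac\varepsilon2A_{1,2}b^2m^{-2\theta}D$$
by $o(n^{-2/5})$ in $L^2$, where $J$ is as in the proof of Theorem 1 with $c=1$. This proves the expansion.

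Put $U=S-(2+a)R$, so that $D=U+\ell R$. Eliminating $\langle P,S\rangle$ and $\langle P,R\rangle$ by (\ref{id}), we find
$$\Gamma:=\langle P+R,D\rangle=\tfrac13\|U\|^2+\tfrac{10}3\psi(-1)\|R\|^2.$$
The Cauchy--Schwarz inequality gives $\|D\|^2\le(\|U\|+|\ell|\,\|R\|)^2\le\Gamma/\varepsilon$. Therefore
$$\|P+R-\varepsilon D\|^2=Q_1-2\varepsilon\Gamma+\varepsilon^2\|D\|^2\le Q_1-\varepsilon\Gamma,$$
and the stated inequality follows.

\end{document}
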